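# When is the pairs bootstrap conservative in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pairs bootstrap for one coefficient of a linear regression when $p/n\to\kappa>0$. El Karoui and Purdom computed its expected variance for least squares with a Gaussian design and independent weights bounded away from zero. Their simulations suggested that its percentile intervals overcover for $L_1$, Huber and $L_2$ loss.

We find the limiting bootstrap distribution and the exact limiting coverage for unpenalized convex losses, smooth or not, with elliptical designs and Efron's multinomial weights. This covers the whole feasible range $0<\kappa<1-1/e$. We then study the direction of the coverage error. For $\kappa>1-2/e$ the interval overcovers for every such loss. It overcovers at every $\kappa$ if the design is Gaussian, the errors are symmetric and unimodal, and the loss is even with derivative concave on $(0,\infty)$.

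Some restriction on the loss is necessary. With Gaussian design and errors, the loss $|x|^s$ gives conservative intervals at every $\kappa$ if and only if $s\le2$.

## 1 Introduction

The pairs bootstrap [6] attaches a confidence interval to a regression coefficient by refitting the model to resampled observations. In the linear model $y_i=X_i'\beta+\epsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^p$, a bootstrap replicate is

$$\widehat\beta_w=\operatorname*{argmin}_{b\in\mathbb R^p}\sum_{i=1}^n w_i\,\rho(y_i-X_i'b),$$

where $\rho$ is convex and $w_i$ counts the copies of observation $i$ in the resample.

**The high-dimensional setting.** We let $p/n\to\kappa>0$. El Karoui and Purdom [9] found that the pairs bootstrap is unreliable in this regime, and it has since been described as conservative (see, e.g., [13]). The direction of the error matters: a conservative interval loses power, but a rejection based on it remains valid. In [9] the direction is obtained by evaluating a least-squares formula numerically, and by simulation for other losses.

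**The criterion: coverage for a fixed contrast.** For a deterministic $v\ne0$, the percentile interval for $v'\beta$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $v'\widehat\beta_w$ given the data. This is the interval used in the simulations of [9]. We ask when its limiting coverage exceeds $1-\alpha$.

### 1.1 Organization and main results of the paper

Section 2 extends the pairs-bootstrap theorem of [9, Section 3.1]. Theorem 1 gives the conditional limit law for general convex losses, elliptical designs, and weights that may vanish or be multinomial. The coverage depends on a single number $t$, the limiting correlation of two replicates. The interval overcovers exactly when $t<1/2$.

Section 3 contains our main result, Theorem 2, which proves $t<1/2$ for broad classes of losses and error laws. Theorem 3 expands $t$ for small $\kappa$ and exhibits undercoverage outside these classes. Proofs are in the Appendix.

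### 1.2 Background: resampling in high dimensions

For least squares, Wu and Sun [16] compute the risk of bagged estimators with multiplier and multinomial weights. Beyond least squares, the closest works are these.

- Clarté et al. [3] derive equations for the bootstrap bias and variance of regularized estimators under Gaussian design, using independent Poisson weights. We borrow their idea of running two coupled message-passing iterations.
- Bellec and Koriyama [2] obtain a fixed-point equation for the correlation of two unpenalized estimators with smooth loss, fitted to subsamples drawn without replacement. Koriyama et al. [12] treat the penalized case.

The equations in Theorem 1 are the natural counterparts of theirs. What the theorem adds is a conditional limit law for the actual multinomial bootstrap, with no penalty, smoothness or strong convexity. To our knowledge, the coverage inequalities of Theorem 2 and the dichotomy following Theorem 3 have no counterpart in this literature.

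### 1.3 Background: high-dimensional robust regression

For unweighted data, system (1) below is due to El Karoui et al. [8]. It was established under various assumptions in [5, 7, 14]. We prove its solvability through a convex problem in $L^2$, following an idea of Bellec and Koriyama [1]. The iteration in Section S3 is that of Donoho and Montanari [5].

### 1.4 Notations and default conventions

We write $\psi$ for the right derivative of $\rho$, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The variable $N$ is standard normal and independent of everything else. For convex $f$, $\operatorname{prox}(f)(z)=\operatorname{argmin}_x\{f(x)+(x-z)^2/2\}$.

The following assumptions hold throughout.

**(A1)** $X_i=\lambda_i\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite and the $Z_i$ are i.i.d. $\mathcal N(0,I_p)$. The pairs $(\epsilon_i,\lambda_i)$ are i.i.d. copies of a fixed pair $(\epsilon,\lambda)$ with $\lambda>0$, and are independent of the $Z_i$. A *Gaussian design* means $\lambda=1$.

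**(A2)** The loss $\rho:\mathbb R\to\mathbb R$ is convex, has a unique minimizer, and is almost surely differentiable at $\epsilon$. Moreover $P(\psi(\epsilon)\neq0)>0$, and $E[\lambda^2\psi(\epsilon+s\lambda N)^2]<\infty$ for all $s\ge0$.

**(A3)** The weights are independent of the data and are of one of two kinds:

- i.i.d. copies of a variable $w\ge0$ with $Ew^2<\infty$;
- *Efron's weights*, Multinomial$(n;1/n,\dots,1/n)$, in which case $w$ denotes a Poisson(1) variable.

In both cases $w$ is taken independent of $(\epsilon,\lambda)$, and $p/n\to\kappa\in(0,\kappa_*)$, where $\kappa_*=P(w>0)$.

For Lipschitz losses, (A2) requires no moments of $\epsilon$. For Efron's weights, $\kappa_*=1-1/e$. If $\kappa>\kappa_*$, then with probability tending to one fewer than $p$ weights are positive, so $\widehat\beta_w$ is not identified.

Under (A3), the positively weighted $X_i$ span $\mathbb R^p$ with probability tending to one. On this event the set of minimizers is compact and convex, and $\widehat\beta_w$ denotes its centroid. The definition off this event is immaterial.

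## 2 Pairs Bootstrap

### 2.1 Theoretical analysis for convex losses

Define the random functions

$$\ell(z)=w\{\rho(\epsilon+\lambda z)-\rho(\epsilon)\},\qquad \Psi_c(z)=z-\operatorname{prox}(c\ell)(z).$$

The function $\Psi_c$ is nondecreasing and 1-Lipschitz. Consider the following system in $r,c>0$:

$$E\,\Psi_c'(rN)=\kappa,\qquad E\,\Psi_c(rN)^2=\kappa r^2. \tag{1}$$

At its solution write $\Psi=\Psi_c$ and $\bar\Psi(z)=E[\Psi(z)\mid\epsilon,\lambda]$. For standard normal $N_1,N_2$ with correlation $\tau\in[0,1]$, set

$$F(\tau)=\frac{E[\bar\Psi(rN_1)\bar\Psi(rN_2)]}{\kappa r^2}. \tag{2}$$

**Theorem 1.** *Assume (A1)–(A3). System (1) has a unique solution, and $F$ has a unique fixed point $t\in[0,1]$. Let $s_n^2=v'\Sigma^{-1}v/p$, and let $\widehat\mu$ be a median of $v'\widehat\beta_w$ given the data. Then:*

*(a) The conditional law of $(v'\widehat\beta_w-\widehat\mu)/s_n$ converges weakly, in probability, to $\mathcal N(0,r^2(1-t))$.*

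*(b) $(\widehat\mu-v'\beta)/s_n$ converges in law to $\mathcal N(0,r^2t)$.*

*(c) The coverage of the percentile interval converges to*

$$2\Phi\Big(z_\alpha\sqrt{(1-t)/t}\Big)-1,$$

*which is read as $1$ if $t=0$.*

**The case of least squares.** Take $\rho(x)=x^2/2$, a Gaussian design, and $\sigma^2=E\epsilon^2$. Then $\Psi(z)=g\cdot(\epsilon+z)$ with $g=cw/(1+cw)$. Equations (1) and (2) give

$$Eg=\kappa,\qquad r^2=\frac{\sigma^2Eg^2}{\kappa-Eg^2},\qquad r^2t=\frac{\sigma^2\kappa}{1-\kappa}.$$

Therefore

$$r^2(1-t)=\sigma^2\left[\frac{\kappa}{1-\kappa-E(1+cw)^{-2}}-\frac1{1-\kappa}\right],$$

which is the constant found in [9]. We state a limit law instead of a limit of variances because Efron's resampled design is singular with positive probability.

In this example $r^2t$ is also the limiting variance of the unweighted estimator. In general it is the variance of the center of the bootstrap distribution, and this is the quantity that governs percentile coverage.

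## 3 The Direction of the Coverage Error

### 3.1 Theoretical results

Call $\rho$ a *concave-score loss* if it is even and $\psi$ is concave on $(0,\infty)$. Examples are $|x|^s$ for $1\le s\le2$, every Huber loss, $\log\cosh x$, $\sqrt{1+x^2}$, and positive combinations of these.

**Theorem 2.** *Assume (A1)–(A3) with Efron's weights.*

*(a) For every loss and every law of $(\epsilon,\lambda)$,*

$$\frac t{1-t}\le e-1-e\kappa .$$

*Hence the limiting coverage exceeds $1-\alpha$ whenever $\kappa>1-2/e$, and it tends to one as $\kappa\uparrow1-1/e$.*

*(b) Suppose the design is Gaussian, $\rho$ is a concave-score loss, and $\epsilon$ is symmetric and unimodal about zero. Then, for every $\kappa\in(0,1-1/e)$,*

$$\frac t{1-t}\le1-\tfrac23\kappa^2-\kappa^3 .$$

*Hence the limiting coverage is at least*

$$2\Phi\left(\frac{z_\alpha}{\sqrt{1-\frac23\kappa^2-\kappa^3}}\right)-1>1-\alpha .$$

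*(c) Suppose $\rho(x)=x^2/2$ and $\epsilon$ is independent of $\lambda$. Then, whatever their laws, the limiting coverage exceeds $1-\alpha$ for every $\kappa\in(0,1-1/e)$.*

**Implications for the pairs bootstrap.** Part (b) proves the overcoverage that [9] observed for $L_1$, Huber and $L_2$ loss with normal and double exponential errors. For the first two losses it also covers Cauchy errors. Part (c) does the same for their elliptical least-squares experiments.

Part (a) shows that no choice of loss avoids severe overcoverage at large $\kappa$. At $\kappa=1/2$, a nominal 95% interval has limiting error rate below $0.0011$.

The order $\kappa^2$ in (b) is optimal. For least squares, $Eg=c-2c^2+5c^3+O(c^4)$ and $Eg^2=2c^2-10c^3+45c^4+O(c^5)$, so $t/(1-t)=1-3\kappa^2+O(\kappa^3)$.

### 3.2 Behavior when $\kappa\to0$

**Theorem 3.** *Assume (A1)–(A3) with a Gaussian design. Suppose $w$ has all moments, with $Ew=1$ and $Ew^2=2$. Let $\kappa\downarrow0$.*

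*(a) Suppose $\rho$ is $C^2$, $\psi'$ has polynomial growth, $\epsilon$ has all moments, and $E\psi'(\epsilon)>0$. Then, with $\psi$ and $\psi'$ evaluated at $\epsilon$,*

$$t=\frac12+\frac{\kappa}{2E\psi'}\left\{(Ew^3-4)\frac{E[\psi^2\psi']}{E\psi^2}-\frac{E[(\psi')^2]}{E\psi'}\right\}+o(\kappa).$$

*(b) Suppose $\rho(x)=|x|$, and $\epsilon$ has a bounded density that is continuous and positive at $0$. Then*

$$t=\frac12-\sqrt{\kappa/\pi}+o(\sqrt\kappa).$$

**Corollary.** *Take a Gaussian design, centered Gaussian errors, Efron's weights, and $\rho(x)=|x|^s$ with $s\ge1$. The limiting coverage is at least $1-\alpha$ for all $\kappa\in(0,1-1/e)$ if and only if $s\le2$.*

*Proof.* For $s\le2$, apply Theorem 2(b). For $s>2$, put $m_j=E|\epsilon|^j$. Since $Ew^3=5$, the expression in braces equals

$$s(s-1)\left\{\frac{m_{3s-4}}{m_{2s-2}}-\frac{m_{2s-4}}{m_{s-2}}\right\}.$$

This is positive because $j\mapsto m_j$ is strictly log-convex. So $t>1/2$ for small $\kappa$. ∎

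For example, $\rho(x)=x^4$ gives $t=\frac12+2\kappa+o(\kappa)$. At the other extreme, the $\sqrt\kappa$ term in part (b) explains why the $L_1$ intervals in [9] are already very conservative at small $p/n$.

**Alternative weight distributions.** Theorem 2(b) uses more about the Poisson law than its first two moments. Exponential weights, which give the Bayesian bootstrap, have $Ew^3=6$. For least squares they yield $t=\frac12+\frac\kappa2+o(\kappa)$, and so they undercover for small $\kappa$.

## 4 Conclusion

With a Gaussian design and symmetric unimodal errors, Efron's percentile interval is conservative for the usual convex robust losses at every feasible ratio $p/n$. This is not true of all convex losses: superquadratic ones can undercover when $\kappa$ is small. Once $\kappa>1-2/e$, overcoverage is universal in our model.

Two questions remain open here. We do not know whether unimodality can be removed from Theorem 2(b), or whether (b) extends to elliptical designs. Our proofs also use rotational invariance, so they do not cover designs with independent non-Gaussian entries.

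---

# APPENDIX

"With high probability" means with probability tending to one. The $n\times p$ matrix with rows $Z_i'$ is denoted by $Z$.

## S1 Technical background

**Gordon's inequality** (in the form of [15, Theorem 3]). Let $A\subset\mathbb R^p$ and $B\subset\mathbb R^n$ be compact, and let $\chi$ be continuous. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. For every $a\in\mathbb R$,

$$P\Big(\min_{x\in A}\max_{y\in B}\{y'Zx+\chi(x,y)\}<a\Big)\le2P\Big(\min_{x\in A}\max_{y\in B}\{\|x\|g'y+\|y\|h'x+\chi(x,y)\}\le a\Big).$$

We use two standard consequences.

**Lemma 1.** *For a nonempty closed convex set $K\subset\mathbb R^n$ and $s,a>0$,*

$$P\Big(\min_{\|\theta\|=s}\operatorname{dist}(Z\theta,K)<a\Big)\le2P\big(\operatorname{dist}(sg,K)\le s\|h\|+a\big), \tag{3}$$

$$P\big(Z\theta\notin K\text{ for all }\|\theta\|\le s\big)\le2P\big(\operatorname{dist}(sg,K)\ge s\|h\|\big). \tag{4}$$

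*Proof.* By intersecting $K$ with growing balls, we may assume it is compact. Let $\sigma_K$ be its support function.

For (3), write $\operatorname{dist}(Z\theta,K)=\max_{\|y\|\le1}\{y'Z\theta-\sigma_K(y)\}$. The comparison problem in Gordon's inequality has value at least $\operatorname{dist}(sg,K)-s\|h\|$.

On the event in (4), strict separation gives

$$\min_{\|y\|=1}\max_{\|\theta\|\le s}\{y'Z\theta+\sigma_K(y)\}<0.$$

Apply Gordon's inequality to $Z'$. The comparison problem has value at least $s\|h\|-\operatorname{dist}(-sg,K)$. ∎

**State evolution.** We need the following special case of [10, Theorem 1], which extends [11] to non-separable functions.

For $a=1,2$, let $f_a:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz uniformly in $n$, with $\|f_a(0)\|=O(\sqrt n)$. Suppose $n^{-1}E\langle f_a(g),f_b(\tilde g)\rangle$ converges whenever the pairs $(g_i,\tilde g_i)$ are i.i.d. centered Gaussian with a fixed covariance. Let $\theta_1^0,\theta_2^0$ be deterministic orthogonal vectors of norm $r$.

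Define centered jointly Gaussian vectors $g_a^k\in\mathbb R^n$, i.i.d. across coordinates, by the covariances

$$C_{ab}^{0,l}=r^2\mathbf 1\{a=b,\ l=0\},\qquad C_{ab}^{k+1,l+1}=\kappa\lim_n n^{-1}E\langle f_a(g_a^k),f_b(g_b^l)\rangle .$$

Suppose $d_a^k=\lim_n n^{-1}E\operatorname{div}f_a(g_a^k)$ exists. With the convention $f_a(G_a^{-1})=0$, iterate

$$G_a^k=Z\theta_a^k-\kappa f_a(G_a^{k-1}),\qquad\theta_a^{k+1}=n^{-1}Z'f_a(G_a^k)-d_a^k\theta_a^k .$$

Then, in probability:

- $\langle\theta_a^k,\theta_b^l\rangle\to C_{ab}^{k,l}$;
- $\chi_n(G)-E\chi_n(g)\to0$ for every $O(n^{-1/2})$-Lipschitz function $\chi_n$ of finitely many of the vectors $G_a^k$.

We have replaced the finite-$n$ coefficients of the iteration by their limits. Since $\|Z\|_{\rm op}=O_P(\sqrt n)$, this changes each $\theta_a^k$ and $G_a^k/\sqrt n$ by $o_P(1)$ in norm.

**Unimodality** (see [4, Chapter 1]). The convolution of two symmetric unimodal laws is symmetric unimodal (Wintner). If $x$ has such a law, then $|x|$ has the law of $LU$, where $U$ is uniform on $[0,1]$ and independent of $L\ge0$ (Khinchine).

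## S2 The limiting equations

In this section, norms and inner products are those of $L^2(w,\epsilon,\lambda,N)$. We have

$$\ell'(0)z\le\ell(z)\le\ell'(z)z,\qquad|\Psi_c(z)|\le|z|+c|\ell'(0)|. \tag{5}$$

So by (A2), $\ell(sN)$ is integrable and $\Psi_c(sN)\in L^2$. The functional $J(V)=E\ell(V)$ is convex. By (5) and Fatou's lemma it is lower semicontinuous on $L^2$. Put

$$M(s)=\inf\{J(sN-U):\|U\|\le\sqrt\kappa\,s\},$$

$$\Lambda(s,c)=E\min_u\Big\{\ell(sN-u)+\frac{u^2}{2c}\Big\}-\frac{\kappa s^2}{2c}.$$

The function $M$ is finite and convex on $[0,\infty)$, with $M(0)=0$. Also $\Lambda(s,c)\le M(s)$ for every $c>0$.

**Lemma 2.** *For each $s>0$ there is a unique $c_s$ with $\|\Psi_{c_s}(sN)\|^2=\kappa s^2$, and $M(s)=\Lambda(s,c_s)$. The function $M$ has a unique minimizer $r$, which is positive. The pair $(r,c_r)$ is the unique solution of (1).*

*Proof.* *Step 1: the constant $c_s$.* The quantity $|\Psi_c(z)|$ is continuous and nondecreasing in $c$, and it vanishes as $c\downarrow0$. If $w>0$, it tends to $|z-z_0|$ as $c\to\infty$, where $z_0$ minimizes $\ell$. Since $N$ is independent of $\ell$,

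$$E[(sN-z_0)^2;\,w>0]\ge\kappa_*s^2>\kappa s^2.$$

So $c_s$ exists.

The map $\operatorname{prox}(c\ell)$ is Lipschitz and onto $\mathbb R$. Hence, with positive probability, $\operatorname{prox}(c\ell)(sN)$ is a point where $\ell$ has a nonzero derivative. At such a point $\Psi_c$ equals $c$ times that derivative, so no other value of $c$ gives the same $\Psi_c$. Thus $\|\Psi_c(sN)\|$ is strictly increasing in $c$. It is jointly continuous in $(s,c)$, so $c_s$ is unique and continuous in $s$.

The choice $U=\Psi_{c_s}(sN)$ is feasible and has value $\Lambda(s,c_s)$. It therefore attains $M(s)$. Consequently

$$\Lambda(\tilde s,c_s)-\Lambda(s,c_s)\le M(\tilde s)-M(s)\le\Lambda(\tilde s,c_{\tilde s})-\Lambda(s,c_{\tilde s}).$$

Letting $\tilde s\to s$ and using Gaussian integration by parts,

$$M'(s)=\frac{E[N\Psi_{c_s}(sN)]-\kappa s}{c_s}=\frac s{c_s}\big\{E\Psi_{c_s}'(sN)-\kappa\big\}.$$

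So solutions of (1) correspond exactly to positive minimizers of $M$.

*Step 2: existence.* Let $U_0=\sqrt\kappa\,N\mathbf 1\{N\ell'(0)>0\}$. Since $N-U_0$ lies between $0$ and $N$, the variable $\ell(N-U_0)$ is integrable. By monotone convergence, as $s\downarrow0$,

$$J(s(N-U_0))/s\to-E[\ell'(0)U_0]<0.$$

So $M$ takes negative values.

Suppose that $M\le0$ everywhere. Choose $V_k$ with $\|N-V_k\|\le\sqrt\kappa$ and $J(kV_k)\le0$. By convexity and lower semicontinuity, a weak limit point $V$ satisfies $\|N-V\|\le\sqrt\kappa$ and $J(sV)\le0$ for all $s>0$.

As $s\to\infty$, the ratio $\ell(sV)/s$ increases to a nonnegative limit. This limit is positive when $w>0$ and $V\ne0$, because a convex function with a unique minimizer grows at least linearly. Hence $V=0$ on $\{w>0\}$. This gives $\|N-V\|^2\ge\kappa_*>\kappa$, a contradiction. So the convex function $M$ is eventually positive, and it attains its minimum, only at positive points.

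*Step 3: uniqueness.* Let $r$ and $s$ be minimizers, with optimal variables $U$ and $\tilde U$ from Step 1. Put $V=rN-U$ and $\tilde V=sN-\tilde U$. Then $U\in c_r\,\partial\ell(V)$. By (1), $\langle U,N\rangle=\kappa r$ and $\langle U,V\rangle=0$. Thus

$$0=c_r\{J(\tilde V)-J(V)\}\ge\langle U,\tilde V-V\rangle=\kappa rs-\langle U,\tilde U\rangle\ge0 .$$

Equality throughout forces $\tilde V=(s/r)V$. It also forces $\ell$ to be affine between $V$ and $\tilde V$, almost surely.

Given $\ell$, the variable $V$ has full support. If $s\neq r$, it follows that $\ell$ is affine on each half-line. As $\ell$ is differentiable at $0$, it is then affine on $\mathbb R$. This is impossible when $w>0$. ∎

Let $H$ be defined as in (2), with $\Psi$ in place of $\bar\Psi$ and the same $w$ in both factors. Then $H(1)=1$.

**Lemma 3.** *Each of $F$ and $H$ has a unique fixed point in $[0,1]$, and its iterates started from $0$ converge to that point. If $m=F(1)<1$, then*

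$$\frac t{1-t}\le\frac{m-\kappa}{1-m}. \tag{6}$$

*Proof.* By Hermite expansion, $F$ is a power series with nonnegative coefficients, and

$$F'(\tau)=\kappa^{-1}E[\bar\Psi'(rN_1)\bar\Psi'(rN_2)]. \tag{7}$$

Jensen's inequality gives $F(1)\le1$. Since $0\le\Psi'\le1$ and $E\Psi'(rN)=\kappa$, we have $F'(1)\le1$. The proximal map is not constant, so $E[\Psi'(rN)\mid\ell]<1$, and therefore $F'(0)<1$.

It follows that $F$ is an increasing self-map of $[0,1]$ with $F'<1$ on $[0,1)$. This proves the first claim for $F$. The same argument applies to $H$.

By (7) and Jensen's inequality, $F'\ge F'(0)\ge\kappa$. Hence $t=F(t)\le m-\kappa(1-t)$, which rearranges to (6). ∎

## S3 The bootstrap distribution (Proof of Theorem 1)

Substitute $\theta=\Sigma^{1/2}(\beta-b)$. A replicate then corresponds to a minimizer $\widehat\theta$ of $\sum_i\ell_i(Z_i'\theta)$, where $\ell_i$ is built from $(w_i,\epsilon_i,\lambda_i)$. Set $\widehat\theta=0$ when the positively weighted rows do not span $\mathbb R^p$.

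Let $\widehat\theta_1,\widehat\theta_2$ come from the same data and two independent weight vectors $(w_{1i})$ and $(w_{2i})$. We first prove that, in probability,

$$\|\widehat\theta_1\|\to r,\qquad\|\widehat\theta_2\|\to r,\qquad\langle\widehat\theta_1,\widehat\theta_2\rangle\to r^2t. \tag{8}$$

**Step 1: a law of large numbers.** Let $\zeta_i$ consist of $(\epsilon_i,\lambda_i)$ and finitely many auxiliary Gaussian variables, i.i.d. over $i$ and independent of the weights. Suppose

$$|\chi(w,\tilde w,\zeta)|\le(1+w^2+\tilde w^2)\Gamma(\zeta),\qquad E\Gamma(\zeta)<\infty.$$

Then $n^{-1}\sum_i\chi(w_{1i},w_{2i},\zeta_i)\to E\chi(w,\tilde w,\zeta)$ in $L^1$, where $\tilde w$ is an independent copy of $w$.

For i.i.d. weights this is the usual law of large numbers. For Efron's weights the summands are uniformly integrable, so we may truncate them. Any two coordinates of the multinomial vector converge in total variation to independent Poisson(1) variables. Hence the mean of the truncated average converges and its variance vanishes.

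By (5), this covers every average used below.

**Step 2: near-minimizers avoid two spheres.** Consider either replicate. Fix $\eta\in(0,r)$. By Lemma 2, we can choose $\delta\in(0,1)$ so small that, for $s=r\pm\eta$,

$$\kappa s^2+2c_s\{M(s)-M(r)-\delta\}>(\sqrt\kappa\,s+3\delta)^2. \tag{9}$$

Define the convex sets

$$K=\Big\{z\in\mathbb R^n:\frac1n\sum_i\ell_i(z_i)\le M(r)+\delta\Big\},\qquad\mathcal S=\{\theta:\operatorname{dist}(Z\theta,K)\le\delta\sqrt n\}.$$

The set $K$ is independent of $Z$. On vectors, let $\Psi$ act coordinatewise, using $\ell_i$ in coordinate $i$. For a standard Gaussian vector $g$, Step 1 shows that the average loss at $rg-\Psi(rg)$ tends to $M(r)$. So

$$rg-\Psi(rg)\in K\quad\text{with high probability.} \tag{10}$$

For $s=r\pm\eta$ and every $z\in K$,

$$\frac1n\sum_i\min_u\Big\{\ell_i(sg_i-u)+\frac{u^2}{2c_s}\Big\}\le M(r)+\delta+\frac{\|sg-z\|^2}{2c_sn}.$$

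The left side tends to $M(s)+\kappa s^2/(2c_s)$. By (9), $\operatorname{dist}(sg,K)>(\sqrt\kappa\,s+3\delta)\sqrt n$ with high probability. Apply (3) with $a=2\delta\sqrt n$, and note that $\|h\|/\sqrt n\to\sqrt\kappa$. With high probability, $\mathcal S$ meets neither of the spheres $\|\theta\|=r\pm\eta$.

**Step 3: the minimizers lie in $\mathcal S$.** For $\omega\in(0,1)$, convexity bounds the average loss at $rg-(1-\omega)\Psi(rg)$ by

$$(1-\omega)M(r)+\omega J(rN)+o_P(1).$$

For small fixed $\omega$, this point therefore lies in $K$ with high probability. Its distance from $rg$ is $\{(1-\omega)\sqrt\kappa\,r+o_P(1)\}\sqrt n$.

By (4), with high probability some $Z\theta$ lies in $K$. On that event every minimizer belongs to $\mathcal S$.

**Step 4: an explicit point of $\mathcal S$.** Let $\Psi_{[a]}$ be the coordinatewise map for replicate $a$. Apply state evolution with $f_a=-\Psi_{[a]}/\kappa$, conditionally on the weights and on the $(\epsilon_i,\lambda_i)$.

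The required limits hold in probability by Step 1. Every subsequence has a further subsequence along which they hold almost surely for a countable dense set of covariances. By the Lipschitz property they then hold for all covariances. This suffices for conclusions in probability.

By (1) and induction, $C_{aa}^{k,k}=r^2$ and $d_a^k=-1$ for all $k$. Moreover,

$$C_{12}^{k,k}=r^2t_k,\qquad t_0=0,\qquad t_{k+1}=F(t_k),$$

$$C_{aa}^{k,k-1}=r^2\gamma_k,\qquad\gamma_1=0,\qquad\gamma_{k+1}=H(\gamma_k).$$

Lemma 3 gives $t_k\to t$ and $\gamma_k\to1$.

We have $Z\theta_a^k=G_a^k-\Psi_{[a]}(G_a^{k-1})$. Let $K$ and $\mathcal S$ be the sets for replicate $a$. By (10), with high probability,

$$\frac{\operatorname{dist}\big(g_a^k-\Psi_{[a]}(g_a^{k-1}),K\big)}{\sqrt n}\le\frac{\|g_a^k-g_a^{k-1}\|}{\sqrt n}=r\sqrt{2(1-\gamma_k)}+o_P(1).$$

The left side, truncated at $1$, is an admissible test function of $(g_a^k,g_a^{k-1})$. Hence, for every sufficiently large fixed $k$, with high probability $\theta_a^k\in\mathcal S$ and $\big|\|\theta_a^k\|-r\big|<\eta$.

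**Step 5: proof of (8).** The set $\mathcal S$ is convex, avoids both spheres, and contains a point between them. So it lies in the shell $r-\eta<\|\theta\|<r+\eta$. The midpoint of any two of its points also lies in this shell. By the parallelogram identity,

$$\operatorname{diam}(\mathcal S)^2\le4(r+\eta)^2-4(r-\eta)^2=16r\eta .$$

Thus $\|\widehat\theta_a-\theta_a^k\|\le4\sqrt{r\eta}$ with high probability, for $a=1,2$. Letting $n\to\infty$, then $k\to\infty$, then $\eta\downarrow0$ proves (8).

**Step 6: the conditional law.** Replace $\widehat\theta_a$ by zero when its norm exceeds $2r$. By (8), this changes it with vanishing probability. Let $\bar\theta=E[\widehat\theta_1\mid\text{data}]$ and $\theta_a^\circ=\widehat\theta_a-\bar\theta$.

The limits in (8) now hold in $L^1$. Taking conditional expectations gives $\langle\widehat\theta_a,\bar\theta\rangle\to r^2t$ and $\|\bar\theta\|^2\to r^2t$. So the Gram matrix of $(\bar\theta,\theta_1^\circ,\theta_2^\circ)$ converges in probability to

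$$D=r^2\operatorname{diag}(t,1-t,1-t).$$

The law of this triple is invariant under a common rotation. Its projections on a fixed unit vector $u$ thus have the same law as its projections on $h/\|h\|$, where $h$ is an independent standard Gaussian vector. Hence

$$\sqrt p\,(u'\bar\theta,\ u'\theta_1^\circ,\ u'\theta_2^\circ)\Longrightarrow\mathcal N(0,D).$$

Let $f$ be bounded and continuous. The replicates are independent given the data, so $E[f(\sqrt p\,u'\theta_1^\circ)\mid\text{data}]$ has mean tending to $Ef(r\sqrt{1-t}\,N)$ and second moment tending to its square. The conditional law of $\sqrt p\,u'\theta_1^\circ$ therefore converges to $\mathcal N(0,r^2(1-t))$ in probability.

Take $u=-\Sigma^{-1/2}v/\|\Sigma^{-1/2}v\|$, so that $v'(\widehat\beta_w-\beta)/s_n=\sqrt p\,u'\widehat\theta$ with high probability. For $q\in(0,1)$, the conditional $q$-quantile of this variable is

$$\sqrt p\,u'\bar\theta+r\sqrt{1-t}\;\Phi^{-1}(q)+o_P(1).$$

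Taking $q=1/2$ gives (a) and (b). Taking $q=\alpha/2$ and $q=1-\alpha/2$ gives (c). ∎

## S4 Overcoverage (Proof of Theorem 2)

Here $w$ is Poisson(1). Recall that $m=F(1)=E\bar\Psi(rN)^2/E\Psi(rN)^2$. The right side of (6) is increasing in $m$, so for (a) and (b) it suffices to bound $m$.

### S4.1 Part (a)

We have $\Psi=0$ when $w=0$. The Cauchy–Schwarz inequality in $w$ gives $m\le P(w>0)=1-1/e$. Substituting in (6) gives $t/(1-t)\le e-1-e\kappa$. ∎

### S4.2 Part (b)

The Poisson law reduces the problem to the effect of adding one copy of an observation. The next lemma bounds that effect.

**Lemma 4.** *Let $u$ and $u_+$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, zero at $0$ and positive elsewhere. Suppose $u_+(y+u(y))=u(y)$ for all $y\ge0$. Then, for every $L>0$,*

$$\int_0^Lu^2\le\Big(1+\frac{2u(L)}{3L}\Big)^3\int_0^Lu_+^2 .$$

*Proof.* Rescale both axes so that $L=1$. Put $a=u(1)$, $b=u_+(1)$ and $y_0=1-b$. Then $u(y_0)=b$, $0<b<1$ and $b\le a$.

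Write $I=\int_0^1u^2$ and $I_+=\int_0^1u_+^2$. The substitution $x=y+u(y)$ gives

$$I_+=\int_0^{y_0}u^2(1+u')=\int_0^{y_0}u^2+\frac{b^3}3 .$$

Concavity of $u_+$ gives $u_+(x)\ge bx$ on $[0,1]$, so $I_+\ge b^2/3$.

Let $k=b/y_0$. Concavity and monotonicity of $u$ give $u(y)\le\min(a,ky)$ on $[y_0,1]$. In particular $y_1:=a/k\le1$. Set

$$I_0=\int_0^1\min(a,ky)^2\,dy=\frac{a^2(3-2y_1)}3 .$$

Since $\min(a,ky)\ge by$ on $[0,1]$, we have $I_0\ge b^2/3$. Also,

$$I-I_+=\int_{y_0}^1u^2-\frac{b^3}3\le I_0-\frac{b^2y_0}3-\frac{b^3}3=I_0-\frac{b^2}3 .$$

Divide by $I_+\ge b^2/3$ and use $a/b=a+y_1$. This gives

$$\frac I{I_+}\le\frac{3I_0}{b^2}=(a+y_1)^2(3-2y_1)\le\Big(1+\frac{2a}3\Big)^3 .$$

The last step is the arithmetic–geometric mean inequality. ∎

**The score per copy.** For $k\ge1$, define the odd function

$$u_k(x)=\frac{x-\operatorname{prox}(ck\rho)(x)}k ,$$

and put $u_0=0$. Then $\Psi(z)=w\,u_w(\epsilon+z)$.

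On $[0,\infty)$, the map $\operatorname{prox}(ck\rho)$ vanishes up to $ck\psi(0+)$. Beyond that point it is the inverse of the increasing concave map $x\mapsto x+ck\psi(x)$. It is therefore convex on $[0,\infty)$, and $u_k$ is concave there. The function $u_k$ is also nondecreasing, Lipschitz, and positive on $(0,\infty)$.

Let $x_0=\operatorname{prox}(ck\rho)(y)$. Then $u_k(y)\in c\,\partial\rho(x_0)$ and $y+u_k(y)=x_0+(k+1)u_k(y)$. Hence

$$u_{k+1}(y+u_k(y))=u_k(y),$$

and Lemma 4 applies to the pair $(u_k,u_{k+1})$.

The Poisson identity $E[wf(w)]=Ef(w+1)$ gives

$$\bar u:=E_w[wu_w]=E_wu_{w+1},\qquad E_w[w^2u_w^2]=E_w[u_{w+1}^2+u_{w+2}^2]. \tag{11}$$

**A uniform argument.** Let $\|f\|_L^2=L^{-1}\int_0^Lf^2$, and define

$$A_L=E_w\|wu_w\|_L^2,\qquad h_L=\frac{\bar u(L)}L,\qquad\varphi(a)=\frac{(1+2a/3)^3}{1+(1+2a/3)^3}.$$

The function $\varphi$ is increasing and concave on $[0,\infty)$. Indeed, $y^3/(1+y^3)$ has second derivative $6y(1-2y^3)/(1+y^3)^3$, which is negative for $y\ge1$.

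Put $a_w=u_{w+1}(L)/L$, so that $E_wa_w=h_L$. Lemma 4 and (11) give

$$A_L\ge E_w\big[\|u_{w+1}\|_L^2/\varphi(a_w)\big].$$

By the Minkowski, Cauchy–Schwarz and Jensen inequalities, in that order,

$$\|\bar u\|_L^2\le\big(E_w\|u_{w+1}\|_L\big)^2\le A_L\,E_w\varphi(a_w)\le A_L\,\varphi(h_L). \tag{12}$$

This holds for every $c>0$ and $L>0$.

**Mixing over $L$.** The variable $\epsilon+rN$ is symmetric unimodal and has a density. So its absolute value is uniform on $[0,L]$ for a random $L>0$. Consequently

$$E\Psi(rN)^2=EA_L,\qquad E\bar\Psi(rN)^2=E\|\bar u\|_L^2,\qquad\kappa=E\Psi'(rN)=Eh_L .$$

The function $L\mapsto A_L$ is nondecreasing. The function $L\mapsto h_L$ is nonincreasing, because $\bar u$ is concave and vanishes at $0$. Now (12), Chebyshev's association inequality and Jensen's inequality give

$$m\le\frac{E[A_L\varphi(h_L)]}{EA_L}\le E\varphi(h_L)\le\varphi(\kappa).$$

Substituting in (6),

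$$\frac t{1-t}\le(1-\kappa)\Big(1+\frac{2\kappa}3\Big)^3-\kappa=1-\frac23\kappa^2-\frac{28}{27}\kappa^3-\frac8{27}\kappa^4 . \tag{13}$$

This implies (b). ∎

### S4.3 Part (c)

Let $\sigma^2=E\epsilon^2$. Here $\Psi(z)=g\cdot(z+\epsilon/\lambda)$ with $g=c\lambda^2w/(1+c\lambda^2w)$. Put

$$h(\lambda)=E[g\mid\lambda],\qquad A(\lambda)=E[g^2\mid\lambda]\,(r^2+\sigma^2/\lambda^2).$$

System (1) reads $Eh=\kappa$ and $EA=\kappa r^2$.

Apply (12) to the quadratic loss, with $c\lambda^2$ in place of $c$. It gives $h^2\le\varphi(h)E[g^2\mid\lambda]$. The polynomial identity in (13) shows that $\varphi(h)<(1+h)/2$ for $h>0$. Therefore

$$2\kappa r^2F(\tfrac12)=E\big[2h^2(r^2+\sigma^2/\lambda^2)-r^2h^2\big]<\kappa r^2+E[h\Delta],$$

where $\Delta=A-r^2h$ has mean zero.

Since $g^2=c\lambda^2w\,g(1-g)$,

$$\Delta(\lambda)=E\big[g(1-g)(c\sigma^2w-r^2)\mid\lambda\big].$$

The law of $w$ tilted by $g(1-g)\propto w/(1+c\lambda^2w)^2$ decreases in likelihood-ratio order as $\lambda$ grows. So there is $\lambda_0\in[0,\infty]$ with $\Delta\ge0$ below $\lambda_0$ and $\Delta\le0$ above it.

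As $h$ is increasing and bounded,

$$E[h\Delta]=E[(h-h(\lambda_0))\Delta]\le0.$$

Thus $F(1/2)<1/2$, and so $t<1/2$. ∎

## S5 Small $\kappa$ (Proof of Theorem 3)

We first show that $r\to0$ and $c\to0$. For fixed $s>0$, convexity gives

$$M(s)\ge J(sN)-\sqrt\kappa\,s\,\|\ell'(sN)\|.$$

Here $J(sN)>0$ by the strict form of Jensen's inequality. So $M(s)>0$ for small $\kappa$, which forces $r<s$. Hence $r\to0$.

Next, $\|\Psi_c(0)\|\le\|\Psi_c(rN)\|+r\to0$. The left side is positive and nondecreasing in $c$, so $c\to0$.

Write $x=\epsilon+rN$.

**Part (a).** Let $x_0=\operatorname{prox}(cw\rho)(x)$. This point lies between $x$ and the minimizer of $\rho$, and it tends to $\epsilon$. We have

$$\Psi(rN)=cw\,\psi(x_0),\qquad\Psi'(rN)=\frac{cw\,\psi'(x_0)}{1+cw\,\psi'(x_0)}.$$

The mean value theorem and dominated convergence give, in $L^2$,

$$\frac{\Psi(rN)-cw\,\psi(x)}{c^2}\to-w^2\psi(\epsilon)\psi'(\epsilon),\qquad\frac{\Psi'(rN)}c\to w\,\psi'(\epsilon).$$

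In particular $\kappa/c\to E\psi'$.

Put $S=E\psi(x)^2$, which tends to $E\psi^2$, and $T=E[\psi^2\psi']$. Then

$$F(1)=\frac{S-4cT+o(c)}{2S-2cT\,Ew^3+o(c)}=\frac12+\frac{c\,(Ew^3-4)\,T}{2E\psi^2}+o(c).$$

By (7), $F'(\tau)=c\,E[(\psi')^2]/E\psi'+o(c)$ uniformly in $\tau$. Substituting both expansions in $t=F(1)-\int_t^1F'(\tau)\,d\tau$ proves (a).

**Part (b).** Let $f$ be the density of $\epsilon$. Here $\Psi(rN)=\operatorname{sign}(x)\min(|x|,cw)$, so (1) gives

$$\kappa=P(|x|<cw)\sim2f(0)c,\qquad\kappa r^2=c^2\{2+O(c)\}.$$

Hence $f(0)\,r\sim\sqrt{\kappa/2}$.

We also have $|\bar\Psi|\le c$ and

$$E\big|\bar\Psi(rN)/c-\operatorname{sign}x\big|\le E[w;\,|x|<cw]=O(c).$$

Therefore, uniformly in $\tau$,

$$F(\tau)=\frac12-P\{(\epsilon+rN_1)(\epsilon+rN_2)<0\}+O(c)=\frac12-f(0)\,r\,E|N_1-N_2|+o(\sqrt\kappa).$$

Since $E|N_1-N_2|=2\sqrt{(1-\tau)/\pi}$, the fixed point satisfies $t=\frac12-\sqrt{\kappa/\pi}+o(\sqrt\kappa)$. ∎
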